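# Correlated Equilibria of Smooth Games Are PPAD-Hard at Polylogarithmic Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local Nash equilibria of smooth games are intractable. Cai, Daskalakis, Luo, Wei and Zheng asked whether correlating the players removes this difficulty, and showed that it does for several structured families of local deviations. We show that it does not for general Lipschitz deviations, even at very coarse accuracy and even in concave games.

There is an absolute constant $C$ such that computing an explicitly listed $(\log d)^{-C}$-approximate correlated equilibrium is PPAD-hard in two-player concave games on the $d$-dimensional unit ball. The hardness holds up to a superpolynomial support size. It persists when players may use only local Lipschitz deviations, in the first-order stationary regime.

The previous PPAD-hardness result for these games needs accuracy $d^{-c}$, with $c$ depending on the permitted support, and so leaves room for an FPTAS. Our theorem rules out running time $\mathrm{poly}(d)\cdot 2^{(1/\varepsilon)^{1/C}}$ unless $\mathrm{PPAD}=\mathrm{FP}$. Swap-regret algorithms run in time $\mathrm{poly}(d)\cdot2^{\tilde O(1/\varepsilon)}$, so their exponential dependence on $1/\varepsilon$ is necessary even for centralized computation.

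## 1 Introduction

Correlation is the classical way around the hardness of Nash equilibrium. In finite games, correlated equilibria (CE) [Aum74] are the solutions of a linear program, and they remain tractable in many succinct games [PR08].

Cai, Daskalakis, Luo, Wei and Zheng [CDL+24] brought this idea to smooth games with high-dimensional strategies and possibly non-concave utilities. They let a player move by at most $\delta$ and tolerate gains of order $\delta^2$. In this *first-order stationary regime*, local Nash equilibria are PPAD-hard [DSZ21]. With correlation, three families of local deviations become tractable. In particular, gradient descent handles all proximal operators. They also prove that the family of all local deviations is NP-hard beyond this regime, but leave its status inside the regime open.

Two facts are known in the special case of concave games. Swap-regret algorithms [DDFG24, PR24] find an $\varepsilon$-CE in time polynomial in the dimension $d$ and exponential in $1/\varepsilon$. In the other direction, Anagnostides et al. [ADF+26b] show that for every $a$ there is a $b$ such that finding a $d^{-b}$-CE supported on $d^a$ profiles is PPAD-hard. Since $b$ depends on $a$, this is compatible with an algorithm whose time and output size are $\mathrm{poly}(d,1/\varepsilon)$. Indeed, their reduction passes through a problem that has such an algorithm.

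**Question.** *Does correlation make stability against all local deviations achievable in time $\mathrm{poly}(d,1/\varepsilon)$?*

**Table 1.** Explicitly listed equilibria of two-player smooth concave games.

| Deviations | Accuracy | Support | Complexity |
|---|---|---|---|
| Proximal [CDL+24, CDL+25] | $\varepsilon$ | $O(1/\varepsilon^2)$ | $\mathrm{poly}(d,1/\varepsilon)$ |
| All [DDFG24, PR24] | $\log\log d/\log d$ | $\mathrm{poly}(d)$ | $\mathrm{poly}(d)$ |
| All [ADF+26b] | $d^{-b(a)}$ | $d^a$ | PPAD-hard |
| **All, or only Lipschitz (Theorem 1)** | $(\log d)^{-C}$ | $d^{\omega(1)}$ | **PPAD-hard** |

### 1.1 Contributions

**Global deviations.** We remove the dependence of the accuracy on the support bound, and we improve the accuracy exponentially.

> **Contribution 1:** There are absolute constants $C,c>0$ such that, for $1/d\le\varepsilon\le(\log d)^{-C}$, it is PPAD-hard to find an $\varepsilon$-CE with support at most $d^{\,c\log(1/\varepsilon)/\log\log(1/\varepsilon)}$. This holds in two-player concave games with constant diameter, Lipschitz constant and smoothness (Theorem 1).

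This support bound is superpolynomial, so it places no restriction on a polynomial-time algorithm that lists its output. The threshold of tractability is therefore $\varepsilon=(\log d)^{-\Theta(1)}$.

**Local deviations.** For smooth $f$, the proximal operator of $\delta f$ agrees to first order with the projected step $x\mapsto\Pi[x-\delta\nabla f(x)]$. We show that it is essential for tractability that the step is a gradient.

> **Contribution 2:** The same hardness holds for the deviations $x\mapsto\Pi[x+\delta v(x)]$, with $v$ bounded and Lipschitz, for every $\delta\in(0,1]$ and tolerance $\varepsilon\delta$ (Theorem 1).

Taking $\delta=\varepsilon=(\log d)^{-C}$ gives tolerance $\delta^2$, which is in the first-order stationary regime. In the same games and with the same parameters, gradient descent reaches a proximal equilibrium in $\mathrm{polylog}(d)$ iterations.

Appendix A discusses related work and the sources of our techniques.

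## 2 Preliminaries

Norms without a subscript are Euclidean, and logarithms are in base 2. We write $\mathbb B^d$ for the unit ball, $\Pi$ for the projection onto it, and $t^+=\max\{t,0\}$. Constants hidden by $O(\cdot)$, $\Omega(\cdot)$ and $\mathrm{poly}(\cdot)$ are absolute.

**Games.** Given a $\Lambda$-Lipschitz map $F:\mathbb B^d\to\mathbb B^d$ with $\Lambda\ge1$, the game $\mathcal G_F$ has strategy sets $\mathbb B^d$ and utilities
$$u_1(x,y)=1-\frac{\|x-F(y)\|^2}{8\Lambda},\qquad u_2(x,y)=1-\frac{\|y-F(x)\|^2}{8\Lambda}.$$
Each utility takes values in $[0,1]$, is 1-Lipschitz, and is concave in the player's own strategy. Its gradient in that strategy is 1-Lipschitz in $(x,y)$. The map $F$ is given by an algorithm that evaluates it to any requested number of bits in polynomial time.

**$\Phi$-equilibrium.** Let $\Phi$ be a set of maps $\mathbb B^d\to\mathbb B^d$. A distribution $\sigma$ on profiles is an *$\varepsilon$-approximate $\Phi$-equilibrium* if no player gains more than $\varepsilon$ in expectation by applying some $\phi\in\Phi$ to their own strategy. When $\Phi$ contains all maps, $\sigma$ is an *$\varepsilon$-CE*. As in [ADF+26b], distributions have finite support and are output as lists. We use the $\delta$-local family
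$$\Phi_{\rm Lip}(\delta)=\{x\mapsto\Pi[x+\delta v(x)]:\ v:\mathbb B^d\to\mathbb B^d\text{ is 1-Lipschitz}\}.$$

A distribution $\sigma$ is *exchangeable* if $\sigma(x,y)=\sigma(y,x)$. Its *residual* is
$$\mathrm{res}(\sigma)=\mathbb E\,\big\|x-\mathbb E[F(y)\mid x]\big\|.$$

**End-of-Line.** In this PPAD-complete problem [Pap94], successor and predecessor circuits describe a directed graph on $\{0,1\}^k$ with in- and out-degrees at most one. The vertex $0$ has an outgoing edge and no incoming edge. A solution is any other vertex with exactly one incident edge. We write $V$ for the set of non-isolated vertices. By padding, the circuits have size $O(k)$.

**Incoherent vectors.** Let $q$ be a power of 4. Read $v\in\{0,1\}^k$ as a polynomial of degree less than $k$ over $\mathbb F_q$. Let $E_v\in\mathbb R^{q^2}$ be $q^{-1/2}$ times the indicator of its graph [DeV07]. Distinct polynomials agree at fewer than $k$ points, so
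$$\|E_v\|=1,\qquad 0\le\langle E_v,E_{v'}\rangle\le k/q\quad(v\ne v').\tag{1}$$

## 3 Hardness in the First-Order Stationary Regime

**Theorem 1.** *There are absolute constants $C,c>0$ with the following property. Let $\varepsilon=\varepsilon(d)\in[1/d,(\log d)^{-C}]$ be polynomial-time computable, and put*
$$K=d^{\,c\log(1/\varepsilon)/\log\log(1/\varepsilon)}.$$
*From an End-of-Line instance one can construct in polynomial time a game $\mathcal G_F$ such that, for every $\delta\in(0,1]$, every $\varepsilon\delta$-approximate $\Phi_{\rm Lip}(\delta)$-equilibrium with at most $K$ profiles uses a strategy from which a solution can be computed in polynomial time. In particular, this holds for every $\varepsilon$-CE with at most $K$ profiles.*

**Corollary 1.** *Unless $\mathrm{PPAD}=\mathrm{FP}$, no algorithm lists an $\varepsilon$-CE of every two-player smooth concave game in time $2^{(1/\varepsilon)^{1/C}}$ times a polynomial in $d$ and the input length. The same holds for $\varepsilon\delta$-approximate $\Phi$-equilibria, for every $\Phi\supseteq\Phi_{\rm Lip}(\delta)$.*

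*Proof.* At $\varepsilon=(\log d)^{-C}$ such an algorithm runs in polynomial time. For large $d$ it therefore lists at most $K$ profiles. ∎

**Remark 1.** Both the complexity class and the form of the bound are tight. An $\varepsilon$-approximate fixed point of $F$ gives an equilibrium with one profile, and finding such a point is in PPAD [Pap94]. Also, the algorithm of [DDFG24], run over online gradient descent, lists an $\varepsilon$-CE after $(1/\varepsilon)^{O(1/\varepsilon)}$ rounds.

Theorem 1 follows from a statement about exchangeable distributions.

**Theorem 2.** *There are absolute constants $c_1\in(0,1)$ and $c_2,r_0\in\mathbb N$ with the following property. Take an End-of-Line instance and integers $r\ge r_0$, $1\le n\le2^r$ and $d\ge(k\,2^r r^n)^{c_2}$. In time $\mathrm{poly}(d)$ one can construct a polynomial-time computable, $2^{c_2r}$-Lipschitz map $F:\mathbb B^d\to\mathbb B^d$ such that the following holds. If $\sigma$ is exchangeable on $\Omega\times\Omega$, where $\Omega\subset\mathbb B^d$, and*
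$$\mathrm{res}(\sigma)\le2^{-c_2r},\qquad|\Omega|\le2^{c_1rn},$$
*then a solution can be computed in time $\mathrm{poly}(d)$ from some $x\in\Omega$.*

**High-level ideas.** An exchangeable distribution is a reversible Markov chain. Small residual means that each state stores the average of the messages $F(y)$ sent by its neighbors.

Let these messages run $r$ damped copies of a hard Brouwer map, at geometrically spaced speeds. If no copy finds a fixed point, the chain splits into pieces that it rarely leaves, each with a $2^{-\Omega(r)}$ fraction of the mass. This needs accuracy $2^{-O(r)}$. Adding more speeds therefore loses accuracy as fast as it gains support, which is the trade-off in [ADF+26b].

We instead *reuse the same $r$ speeds*. Each piece gets a private copy of all the variables, stored at its own address, so messages from outside the piece do not disturb them. The symmetric edge weights of a reversible chain remain symmetric when restricted to a piece. Hence the argument applies again inside each piece, and errors only add over $n$ levels.

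The pieces must overlap if $F$ is to be Lipschitz, and overlaps cost dimension. We use a Brouwer map with sparse values, so that a state in one piece belongs to only $3r+1$ of its subpieces. The dimension then grows like $r^{O(n)}$, while the forced support grows like $2^{\Omega(rn)}$.

### 3.1 Proof of Theorem 1

We first round an equilibrium to a distribution with small residual. We use Bartal's theorem [Bar96]: for every $\theta>0$, a metric space with $p\ge2$ points has a random partition into sets of diameter at most $\theta$ that separates any $x,x'$ with probability at most $O(\log p)\,\mathrm{dist}(x,x')/\theta$.

**Lemma 1.** *Let $\varepsilon,\delta\in(0,1]$, and let $\sigma$ be an $\varepsilon\delta$-approximate $\Phi_{\rm Lip}(\delta)$-equilibrium of $\mathcal G_F$ with at most $K$ profiles. Let $\Omega$ be the set of strategies it uses. Then some exchangeable $\sigma'$ on $\Omega\times\Omega$ has $\mathrm{res}(\sigma')=O(\Lambda\varepsilon^{1/4}\log 2K)$.*

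*Proof.* The game is symmetric, so we may average $\sigma$ with its transpose and assume it is exchangeable. Let $v:\mathbb B^d\to\mathbb B^d$ be 1-Lipschitz, and apply the deviation given by $\sqrt\varepsilon\,v$. Projection does not increase the distance to $F(y)$, so
$$2\delta\sqrt\varepsilon\;\mathbb E\langle v(x),F(y)-x\rangle-\delta^2\varepsilon\le8\Lambda\varepsilon\delta.$$
Thus $\mathbb E\langle v(x),F(y)-x\rangle\le5\Lambda\sqrt\varepsilon$.

Draw a partition $\mathcal P$ of $\Omega$ from Bartal's theorem with $\theta=\varepsilon^{1/4}$. Let $v_{\mathcal P}(x)$ be the unit vector in the direction of $\mathbb E[F(y)-x\mid\mathcal P(x)]$, or zero if that vector vanishes. The average $\bar v=\mathbb E_{\mathcal P}\,v_{\mathcal P}$ is $\beta$-Lipschitz on $\Omega$, for some $1\le\beta=O(\log(2K)/\theta)$. By Kirszbraun's theorem and projection, it extends to a $\beta$-Lipschitz map $\mathbb B^d\to\mathbb B^d$. Applying the bound above to $\bar v/\beta$ gives
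$$\mathbb E_{\mathcal P}\,\mathbb E\big\|\mathbb E[F(y)-x\mid\mathcal P(x)]\big\|=\mathbb E\langle\bar v(x),F(y)-x\rangle\le5\beta\Lambda\sqrt\varepsilon.$$
Fix a partition that satisfies this bound, and move every point to a fixed representative of its part. The result is exchangeable and has residual at most $5\beta\Lambda\sqrt\varepsilon+(1+\Lambda)\theta$. ∎

*Proof of Theorem 1.* We may assume that $k$ is large. For a large constant $c_3\ge3c_2$, set
$$C=2c_3,\qquad d=k^{3c_2},\qquad r=\lfloor\log(1/\varepsilon)/c_3\rfloor,\qquad n=\lfloor\log k/\log r\rfloor.$$
Since $\varepsilon\ge1/d$, we have $2^r\le k$ and $n\ge1$. Also $r^n\le k$. Since $\varepsilon\le(\log d)^{-C}$, we have $r\ge2\log\log d-1$, so $r\ge r_0$ and $n\le2^r$. Hence Theorem 2 provides $F$, with $\Lambda=2^{c_2r}$.

We have $rn=\Omega(\log d\cdot\log(1/\varepsilon)/\log\log(1/\varepsilon))$, so $2K\le2^{c_1rn}$ if $c$ is small enough. Lemma 1 gives an exchangeable distribution on at most $2K$ strategies, with residual $O(2^{c_2r}\,2^{-c_3r/4}\,r2^r)$. This is at most $2^{-c_2r}$ if $c_3$ is large enough. Theorem 2 finishes the proof. ∎

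## 4 Splitting a Reversible Chain

This section builds one level of the construction.

### 4.1 A Sparse Brouwer Map and a Partition of Unity

**Lemma 2.** *There are absolute rational constants $\gamma\in(0,1)$ and $L\ge1$ with the following property. For every End-of-Line instance there are $m=\mathrm{poly}(k)$ and polynomial-time computable maps $f:\mathbb B^m\to\mathbb B^m$ and $g:\mathbb B^m\to[0,1]^V$ such that:*

1. *$g(z)$ has at most three nonzero entries;*
2. *$\|f(z)-f(z')\|\le\|g(z)-g(z')\|_1\le L\|z-z'\|$;*
3. *if $\|f(z)-z\|\le\gamma$, then a solution can be computed from $z$ in polynomial time.*

The proof is in Appendix B. We call $z$ *solving* if $\|f(z)-z\|\le\gamma$.

Next we assign labels to tuples $z=(z_1,\dots,z_r)\in(\mathbb B^m)^r$. Put $s=3r+1$ and $\ell=384Lr/\gamma$.

**Lemma 3.** *There is a polynomial-time computable map $z\mapsto\chi(z)=(\chi_a(z))_a$, indexed by labels $a$ of $O(rk)$ bits, such that:*

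1. *$\chi(z)$ is a nonnegative unit vector with at most $s$ nonzero entries;*
2. *$\chi$ is $\ell$-Lipschitz;*
3. *if $\chi_a(z)>0$ and $\chi_a(z')>0$, then $\|f(z_j)-f(z_j')\|\le\gamma/4$ for all $j$.*

*Proof.* Let $\tau=\gamma/48$, and draw a single uniform $\theta\in[0,1)$. Replace every entry $t$ of $(g(z_1),\dots,g(z_r))$ by $\lfloor t/\tau+\theta\rfloor$, and call the resulting integer vector the label. Let $\pi(z)$ be its distribution, and set $\chi=\pi/\|\pi\|$.

Zero entries stay zero. Each of the at most $3r$ other entries changes at most once as $\theta$ increases. This proves item 1.

Two entries $t,t'$ round differently with probability at most $|t-t'|/\tau$. Hence $\|\pi(z)-\pi(z')\|_1\le(2L\sqrt r/\tau)\|z-z'\|$. Since $\|\pi\|\ge s^{-1/2}$, normalization multiplies the Lipschitz constant by at most $2\sqrt s\le4\sqrt r$. This proves item 2.

If $z$ and $z'$ share a label, then $g(z_j)$ and $g(z_j')$ differ in at most six entries, by less than $2\tau$ in each. This proves item 3. ∎

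### 4.2 The Splitting Lemma

Define
$$R=\frac{2304L^2}{\gamma^2},\qquad\alpha_j=\frac{R^{\,j-r}}{32n\ell^2},\qquad\kappa=\frac{1+\gamma^2/4}{1+\gamma^2/2}<1.$$
For $1\le j\le r$, let $T_j=(1-\alpha_j)\,\mathrm{id}+\alpha_jf$. This map sends $\mathbb B^m$ to itself.

**Lemma 4.** *Let $W$ be a symmetric nonnegative function on $\Omega\times\Omega$, with $\Omega$ finite. Let $\mu(x)=\sum_yW(x,y)$ and $M=\sum_x\mu(x)$. Given $z:\Omega\to(\mathbb B^m)^r$, define its defect $\zeta=\sum_j\zeta_j$ by*
$$\zeta_j=\sum_x\Big\|\sum_yW(x,y)\big(T_j(z_j(y))-z_j(x)\big)\Big\|.$$
*Then:*

1. *$\sum_{x,y}W(x,y)\|z(x)-z(y)\|^2\le8\alpha_rM+2\zeta$.*
2. *If no $z_j(x)$ is solving, then every label $a$ satisfies $\mu\{x:\chi_a(z(x))>0\}\le\kappa^rM+2\zeta/\alpha_1$.*

*Proof.* For a function $\varphi$ on $\Omega$, write $\varphi_x=\varphi(x)$. Write $\sum W$ for a sum over pairs $(x,y)$ weighted by $W(x,y)$. By symmetry of $W$,
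$$D(\varphi,\psi):=\tfrac12\sum W\langle\varphi_x-\varphi_y,\psi_x-\psi_y\rangle=\sum W\langle\varphi_x,\psi_x-\psi_y\rangle.$$
Put $D(\varphi)=D(\varphi,\varphi)$. Fix $j$, and let $\Delta_x=f(z_j(x))-z_j(x)$. The definition of $\zeta_j$ gives, for every $\varphi:\Omega\to\mathbb R^m$,
$$D(\varphi,z_j)\le\alpha_j\sum W\langle\varphi_x,\Delta_y\rangle+\zeta_j\max_x\|\varphi_x\|.\tag{2}$$
Taking $\varphi=z_j$ gives $D(z_j)\le2\alpha_jM+\zeta_j$. Since $\sum_j\alpha_j\le2\alpha_r$, item 1 follows.

For item 2, let $A=\{x:\chi_a(z(x))>0\}$, which we may assume is nonempty. Pick $x_0\in A$ and put $p_j=f(z_j(x_0))$. Define
$$\psi_j(x)=\min\Big\{1,\big(2-\tfrac4\gamma\|f(z_j(x))-p_j\|\big)^+\Big\},\qquad h_j=\psi_1\cdots\psi_j,\qquad h_0=1.$$
Let $H_j=\sum_x\mu(x)h_j(x)^2$ and $D_j=D(h_j)$. By Lemma 3, $h_r=1$ on $A$, so $\mu(A)\le H_r$.

Fix $j$ again. Write $h=h_{j-1}$ and $v=z_j-p_j$, so that $\|v_x\|\le2$. Put $Q=\sum W\,h_x^2\|v_x-v_y\|^2$. We apply (2) with $\varphi=h^2v$.

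*The left side.* We use the identities
$$\langle h_x^2v_x-h_y^2v_y,\,v_x-v_y\rangle=\|h_xv_x-h_yv_y\|^2-(h_x-h_y)^2\langle v_x,v_y\rangle,$$
$$h_x(v_x-v_y)=(h_xv_x-h_yv_y)-(h_x-h_y)v_y.$$
The first gives $D(h^2v,z_j)\ge D(hv)-4D_{j-1}$. The second gives $Q\le4D(hv)+16D_{j-1}$. Therefore
$$D(h^2v,z_j)\ge Q/4-8D_{j-1}.$$

*The right side.* We have
$$\langle v_x,\Delta_x\rangle=\langle f(z_j(x))-p_j,\Delta_x\rangle-\|\Delta_x\|^2.$$
This is always at most $2\|\Delta_x\|-\|\Delta_x\|^2\le1$. If $\psi_j(x)>0$, then $\|f(z_j(x))-p_j\|\le\gamma/2$. Since $\|\Delta_x\|>\gamma$, the expression is then at most $-\gamma^2/2$. In both cases it is at most $1-(1+\gamma^2/2)\psi_j(x)^2$. Hence
$$\sum W\,h_x^2\langle v_x,\Delta_x\rangle\le H_{j-1}-(1+\gamma^2/2)H_j.$$
Moreover, $\|\Delta_y-\Delta_x\|\le2L\|v_x-v_y\|$. By Cauchy–Schwarz,
$$\alpha_j\sum W\,h_x^2\langle v_x,\Delta_y-\Delta_x\rangle\le4L\alpha_j\sqrt{H_{j-1}Q}\le Q/8+32L^2\alpha_j^2H_{j-1}.$$
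Since $32L^2\alpha_j\le\gamma^2/4$, inequality (2) now yields
$$Q/8+\alpha_j(1+\gamma^2/2)H_j\le\alpha_j(1+\gamma^2/4)H_{j-1}+8D_{j-1}+2\zeta_j.\tag{3}$$

*The recursion.* We have $|\psi_j(x)-\psi_j(y)|\le(4L/\gamma)\|v_x-v_y\|$ and
$$h_j(x)-h_j(y)=h_x\big(\psi_j(x)-\psi_j(y)\big)+(h_x-h_y)\psi_j(y).$$
So $D_j\le(16L^2/\gamma^2)Q+2D_{j-1}$, which implies $(18/R)D_j\le Q/8+D_{j-1}$. Substitute this into (3) and divide by $\alpha_j$:
$$(1+\gamma^2/2)H_j+\frac{18D_j}{\alpha_{j+1}}\le(1+\gamma^2/4)H_{j-1}+\frac{9D_{j-1}}{\alpha_j}+\frac{2\zeta_j}{\alpha_j}.$$
Thus $\Psi_j=H_j+9D_j/\alpha_{j+1}$ satisfies $\Psi_j\le\kappa\Psi_{j-1}+2\zeta_j/\alpha_1$. Since $\Psi_0=M$, we get $\mu(A)\le\Psi_r\le\kappa^rM+2\zeta/\alpha_1$. ∎

## 5 Proof of Theorem 2

### 5.1 The Map

Set
$$N=s^n,\qquad U=2nr,\qquad\eta=\frac{\alpha_1\kappa^r}{160\,nrU},\qquad\rho=\frac{\eta}{2rN^2}.$$
Since $n\le2^r$, we have $1/\eta=2^{O(r)}$.

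**Addresses.** A *word* $J$ is a sequence of at most $n$ labels. We write $|J|$ for its length and $Ja$ for its extension by the label $a$. Encode words by bit strings of a common length $O(nrk)$. By (1), there are explicit unit vectors $E_J\in\mathbb R^{d'}$ with pairwise inner products in $[0,\rho]$, where $d'=\mathrm{poly}(nrk/\rho)$.

We work in $\mathbb R^{d'}\otimes\mathbb R^{1+rm}$, which has dimension $\mathrm{poly}(k2^rr^n)$, and regard it as a subspace of $\mathbb R^d$. The *cell* of $x\in\mathbb R^d$ at $J$ is
$$x[J]=U\,(E_J^\top\otimes I)\,x=\big(b_J,\,Z_{J,1},\dots,Z_{J,r}\big)\in\mathbb R\times(\mathbb R^m)^r.$$
For any set of at most $2N$ words, the Gram matrix of their addresses has norm at most $1+2N\rho\le2$. So, summing over such a set,
$$\Big\|\sum_JE_J\otimes Y_J\Big\|^2\le2\sum_J\|Y_J\|^2,\qquad\sum_J\|x[J]\|^2\le2U^2\|x\|^2.\tag{4}$$

**Decoding.** The cell at $J$ represents a tuple $z_J(x)\in(\mathbb B^m)^r$. If $b_J>0$, set
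$$z_{J,j}=\frac{Z_{J,j}}{\max\{b_J,\|Z_{J,j}\|\}}.$$
Otherwise set $z_{J,j}=0$. Define weights, also functions of $x$, by
$$w_\emptyset=1,\qquad\tilde w_J=\min\{w_J,\ b_J^+/\eta\},\qquad w_{Ja}=\tilde w_J\,\chi_a(z_J).$$
Call $J$ *live* at $x$ if $w_J(x)>0$. By Lemma 3, at most $s^i$ words of length $i$ are live at $x$, and
$$\sum_{|J|=i}w_J(x)^2\le1.\tag{5}$$
In particular, at most $N$ words of length less than $n$ are live at $x$.

**Messages.** Define
$$Y_J=\big(w_J,\ \tilde w_JT_1(z_{J,1}),\dots,\tilde w_JT_r(z_{J,r})\big),\qquad F(x)=\frac1U\sum_{|J|<n}E_J\otimes Y_J(x).$$
By (4) and (5), $\|F(x)\|^2\le2n(r+1)/U^2\le1$. We can evaluate $F$ in time $\mathrm{poly}(d)$ by listing the live words level by level.

**Lemma 5.** *$F$ is $(\mathrm{poly}(n,r)/\eta)$-Lipschitz.*

*Proof.* Fix $x$ and $x'$, and use primes for quantities evaluated at $x'$. Only the at most $2N$ words of length less than $n$ that are live at $x$ or $x'$ matter. For these put $\lambda_J=\|x[J]-x'[J]\|$. By (4), $\sum_J\lambda_J^2\le2U^2\|x-x'\|^2$.

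Suppose $b_J,b_J'>0$. The numerators of $z_{J,j}$ and $z_{J,j}'$ differ by at most $\lambda_J$, and so do the denominators. Hence $\|z_{J,j}-z_{J,j}'\|\le2\lambda_J/b_J$. Since $\tilde w_J\le b_J/\eta$,
$$\min\{\tilde w_J,\tilde w_J'\}\,\|z_J-z_J'\|\le2\sqrt r\,\lambda_J/\eta.$$
This also holds when $b_J\le0$ or $b_J'\le0$, because the left side is then zero. Furthermore, $|\tilde w_J-\tilde w_J'|\le|w_J-w_J'|+\lambda_J/\eta$. So every $\ell$-Lipschitz map $\Theta$ with $\|\Theta\|\le1$ satisfies
$$\|\tilde w_J\Theta(z_J)-\tilde w_J'\Theta(z_J')\|\le|w_J-w_J'|+(1+2\ell\sqrt r)\lambda_J/\eta.\tag{6}$$

Let $\beta_i=\big(\sum_{|J|=i}|w_J-w_J'|^2\big)^{1/2}$. Taking $\Theta=\chi$ in (6) and using the triangle inequality gives
$$\beta_{i+1}\le\beta_i+\sqrt2\,U(1+2\ell\sqrt r)\|x-x'\|/\eta.$$
Since $\beta_0=0$, every $\beta_i$ is at most $\mathrm{poly}(n,r)\|x-x'\|/\eta$. Now apply (6) with $\Theta(z)=T_j(z_j)$ for each $j$, and then the first inequality in (4). ∎

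We take $c_2$ large enough that the dimension bound holds, $F$ is $2^{c_2r}$-Lipschitz, and $\eta\ge2^{-c_2r}$.

### 5.2 Counting the Support

Let $\sigma$ be exchangeable on $\Omega\times\Omega$, with $\mathrm{res}(\sigma)\le\eta$. Suppose that $z_{J,j}(x)$ is not solving for any $x\in\Omega$, any $J$ live at $x$ with $|J|<n$, and any $j$. We show that $|\Omega|>2^{c_1rn}$. This proves the theorem, since these points can be listed from $x$ in time $\mathrm{poly}(d)$.

For each word $J$, define symmetric weights on $\{x\in\Omega:w_J(x)>0\}$ by
$$W_J(x,y)=\sigma(x,y)\,w_J(x)\,w_J(y).$$
Let $\mu_J$ be the marginal of $W_J$ and $M_J$ its total mass. Note that $M_\emptyset=1$. For $|J|<n$, let $\zeta_J$ be the defect of $z_J$ with respect to $W_J$, as defined in Lemma 4.

**Step 1: The defects are small.** Fix $i<n$. For $|J|=i$, write
$$\mathbb E[Y_J(y)\mid x]=(\bar b_J,\bar Z_{J,1},\dots,\bar Z_{J,r}),\qquad\xi_J(x)=\big\|x[J]-\mathbb E[Y_J(y)\mid x]\big\|.$$
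Because the addresses are incoherent, every $y$ satisfies
$$\|F(y)[J]-Y_J(y)\|\le\rho N\sqrt{r+1}\le\eta/N.$$
So with $\bar x=\mathbb E[F(y)\mid x]$ we have $\xi_J(x)\le\|(x-\bar x)[J]\|+\eta/N$. Apply Cauchy–Schwarz over the words live at $x$, together with (4) and (5). This gives
$$\sum_{|J|=i}\mathbb E[w_J\xi_J]\le\sqrt2\,U\,\mathrm{res}(\sigma)+\eta\le3U\eta.\tag{7}$$

Let $t_J=\mu_J\{x:\tilde w_J(x)<w_J(x)\}$. We have $\mu_J(x)=\sigma(x)w_J(x)\bar b_J(x)$, where $\sigma(x)$ is the marginal of $\sigma$. If $\tilde w_J<w_J$, then $b_J<\eta w_J$, and so $\bar b_J\le\eta w_J+\xi_J$. By (5) and (7),
$$\sum_{|J|=i}t_J\le4U\eta.\tag{8}$$

We claim that $\|\bar Z_{J,j}-\bar b_Jz_{J,j}\|\le2\xi_J$. First note that $\|\bar Z_{J,j}\|\le\bar b_J$. If $b_J\le0$, then $z_{J,j}=0$ and $\bar b_J\le\xi_J$, which proves the claim. Otherwise $Z_{J,j}=\beta z_{J,j}$, where $\beta=\max\{b_J,\|Z_{J,j}\|\}$. This number is within $\xi_J$ of $\max\{\bar b_J,\|\bar Z_{J,j}\|\}=\bar b_J$, and the claim follows from the triangle inequality.

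Now
$$\begin{aligned}\sum_yW_J(x,y)\big(T_j(z_{J,j}(y))-z_{J,j}(x)\big)={}&\sigma(x)w_J(x)\big(\bar Z_{J,j}-\bar b_Jz_{J,j}\big)(x)\\&+\sum_y\sigma(x,y)w_J(x)\big(w_J(y)-\tilde w_J(y)\big)T_j(z_{J,j}(y)).\end{aligned}$$
Summed over $x$, the norms of the first term total at most $2\mathbb E[w_J\xi_J]$. By symmetry of $W_J$, those of the second total at most $t_J$. By (7) and (8),
$$\sum_{|J|=i}\zeta_J\le10\,rU\eta.\tag{9}$$

**Step 2: Most of the mass reaches depth $n$.** For $|J|<n$,
$$\sum_aM_{Ja}=\sum_{x,y}\sigma(x,y)\,\tilde w_J(x)\tilde w_J(y)\,\big\langle\chi(z_J(x)),\chi(z_J(y))\big\rangle\le M_J.$$
In particular, the words of each length have total mass at most 1.

For a lower bound, discard the pairs in which $\tilde w_J<w_J$ at either endpoint. These have $W_J$-mass at most $2t_J$. Unit vectors satisfy $\langle\chi,\chi'\rangle=1-\frac12\|\chi-\chi'\|^2$. So Lemma 3 and item 1 of Lemma 4 give
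$$\sum_aM_{Ja}\ge M_J-\ell^2(4\alpha_rM_J+\zeta_J)-2t_J.$$
By (8) and (9), the total loss over all $n$ levels is at most
$$4n\ell^2\alpha_r+n(10r\ell^2+8)U\eta\le\tfrac18+\tfrac18.$$
Therefore $\sum_{|J|=n}M_J\ge3/4$.

**Step 3: That mass lies in tiny pieces.** Item 2 of Lemma 4 gives
$$M_{Ja}\le\mu_J\{x:\chi_a(z_J(x))>0\}\le\kappa^rM_J+2\zeta_J/\alpha_1.$$
Call a word $J$ with $|J|<n$ *bad* if $2\zeta_J/\alpha_1>\kappa^rM_J$. By (9), the bad words have total mass at most $20nrU\eta/(\alpha_1\kappa^r)=1/8$. The extensions of $J$ to length $n$ have total mass at most $M_J$. So the words of length $n$ with no bad prefix have total mass at least $1/2$. Each of them has mass at most $(2\kappa^r)^n$.

Every word of positive mass is live at some $x\in\Omega$, and at most $s^n$ words of length $n$ are live at each $x$. Hence
$$|\Omega|\ge\tfrac12\big(2(3r+1)\kappa^r\big)^{-n}.$$
For $r\ge r_0$ with $r_0$ large enough, this exceeds $2^{c_1rn}$, where $c_1=\frac13\log(1/\kappa)$. ∎

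## 6 Discussion and Future Directions

Correlation makes local equilibria tractable against proximal deviations, but not against general Lipschitz deviations. Three questions remain.

**The exponent.** The threshold in concave games lies between $(\log d)^{-C}$ and $\log\log d/\log d$. We have not optimized $C$, and our value is large.

**Implicit output.** Theorem 1 concerns equilibria given as lists. At polylogarithmic accuracy some such restriction is necessary unless PPAD has quasi-polynomial algorithms, because Remark 1 gives larger equilibria in quasi-polynomial time. Is it PPAD-hard merely to *sample* from a CE at inverse-polynomial accuracy?

**Multilinear games.** Our utilities depend on the opponent's strategy through a circuit. We do not prove the analogous statement for extensive-form games, or for multilinear games on explicit polytopes.

## References

- [ADF+26a] I. Anagnostides, C. Daskalakis, G. Farina, N. Golowich, T. Sandholm, B. H. Zhang. On the complexity of correlated equilibria beyond normal-form games. arXiv:2605.17665, 2026.
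- [ADF+26b] I. Anagnostides, C. Daskalakis, G. Farina, N. Golowich, T. Sandholm, B. H. Zhang. Fixed sets and the hardness of computing correlated equilibria. arXiv:2610.28141, 2026.
- [Ahu24] M. Ş. Ahunbay. First-order (coarse) correlated equilibria in non-concave games. Preprint, 2024.
- [Aum74] R. Aumann. Subjectivity and correlation in randomized strategies. *J. Math. Econ.*, 1974.
- [Bar96] Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. FOCS, 1996.
- [BC26] M. Bernasconi, M. Castiglioni. The complexity of min-max optimization with product constraints. arXiv:2602.04665, 2026.
- [CDL+24] Y. Cai, C. Daskalakis, H. Luo, C.-Y. Wei, W. Zheng. On tractable Φ-equilibria in non-concave games. NeurIPS, 2024. arXiv:2403.08171.
- [CDL+25] Y. Cai, C. Daskalakis, H. Luo, C.-Y. Wei, W. Zheng. Proximal regret and proximal correlated equilibria: a new tractable solution concept for online learning and games. arXiv:2511.01852, 2025.
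- [DDFG24] Y. Dagan, C. Daskalakis, M. Fishelson, N. Golowich. From external to swap regret 2.0: an efficient reduction for large action spaces. STOC, 2024.
- [DeV07] R. DeVore. Deterministic constructions of compressed sensing matrices. *J. Complexity*, 2007.
- [DFF+25] C. Daskalakis, G. Farina, M. Fishelson, C. Pipis, J. Schneider. Efficient learning and computation of linear correlated equilibrium in general convex games. STOC, 2025.
- [DFG+24] C. Daskalakis, G. Farina, N. Golowich, T. Sandholm, B. H. Zhang. A lower bound on swap regret in extensive-form games. Preprint, 2024.
- [DSZ21] C. Daskalakis, S. Skoulakis, M. Zampetakis. The complexity of constrained min-max optimization. STOC, 2021.
- [GS99] V. Guruswami, M. Sudan. Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Trans. Inf. Theory*, 1999.
- [HPV89] M. Hirsch, C. Papadimitriou, S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*, 1989.
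- [LN05] J. R. Lee, A. Naor. Extending Lipschitz functions via random metric partitions. *Invent. Math.*, 2005.
- [Pap94] C. Papadimitriou. On the complexity of the parity argument and other inefficient proofs of existence. *JCSS*, 1994.
- [PR08] C. Papadimitriou, T. Roughgarden. Computing correlated equilibria in multi-player games. *J. ACM*, 2008.
- [PR24] B. Peng, A. Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. STOC, 2024.
- [Rub16] A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. FOCS, 2016.
- [SFJ26] A. Soleymani, G. Farina, P. Jaillet. Exact-form regret for gradient descent, mirror descent and follow-the-regularized-leader. arXiv:2609.09466, 2026.

## A Related Work

**Hardness of correlated equilibria.** The closest work is [ADF+26b], which strengthens the contraction-hardness result of [ADF+26a]. From it we take the use of a quadratic imitation game and the idea of running damped copies of a Brouwer map at several speeds. Lemma 4 is a version of its entropy argument for reversible chains, proved by a different method. That reduction passes through *fixed sets*, which allow non-reversible chains and have an FPTAS. Our new step is to use reversibility to restart the argument inside each piece, with private variables and a partition of small overlap.

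Exponential lower bounds on swap regret [DFG+24, ADF+26a] concern learning against an adversary. They do not constrain an algorithm that is given the game.

**Local and restricted deviations.** Local Nash equilibria are PPAD-hard even in zero-sum games [DSZ21, BC26]. Tractable families of deviations include linear maps [DFF+25], proximal operators [CDL+24, CDL+25], and gradient fields [Ahu24, SFJ26].

**Other techniques.** Lemma 2 adapts the forward and backward motion along a line from [HPV89] and the use of error-correcting codes from [Rub16]. We give a construction because we need sparse values. The rounding in Lemma 3 is the Freudenthal–Kuhn triangulation. The test function in Lemma 4 is the one used in Caccioppoli's inequality. Averaging over random partitions to obtain a Lipschitz function, as in Lemma 1, follows [LN05].

## B Proof of Lemma 2

Subdivide every edge, so that all cycles have length at least four. Let $S(v)$ and $P(v)$ be the successor and predecessor of $v$, or $v$ itself if there is none. Extend $S$ and $P$ linearly to $\mathbb R^V$ by acting on the basis vectors $e_v$. Let $\mathcal C$ be the set of nonnegative vectors whose support is contained in one edge.

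**A retraction.** For $u\in\mathbb R^V_{\ge0}$, define
$$\mathrm{ret}(u)_v=\big(u_v-\max\{u_{v'}:v'\ne v,\ v'\text{ not adjacent to }v\}\big)^+,$$
where an empty maximum is zero. Two distinct non-adjacent vertices cannot both lie in the support of $\mathrm{ret}(u)$, and the graph has no triangles. So $\mathrm{ret}(u)\in\mathcal C$. The map fixes $\mathcal C$, does not enlarge supports, and is 2-Lipschitz in $\ell_\infty$.

**A map on $\mathcal C$.** For $y\in\mathcal C\cap[0,1]^V$, put $t=\|y\|_1$, and put $p=y/t$ if $t>0$. Let $\Gamma(y)$ interpolate linearly in $t$ between the values
$$e_0\ \ (t=0),\qquad Pp\ \ (t=\tfrac18),\qquad p\ \ (t=\tfrac14),\qquad Sp\ \ (t\ge\tfrac38).$$
Then $\Gamma(y)$ is a probability vector with at most three nonzero entries. It is a linear combination of $e_0$, $Py$, $y$ and $Sy$, whose coefficients are fixed Lipschitz functions of $t\in[0,2]$. So $\Gamma$ is $O(1)$-Lipschitz in $\ell_1$.

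**Claim.** *If $y=\mathrm{ret}(\Gamma(y))$, then the support of $y$ contains a solution.*

*Proof.* We have $y\ne0$, since $\mathrm{ret}(\Gamma(0))=e_0$. Let $v$ be the only vertex in the support of $y$, or the head of the edge if there are two.

Suppose $t\le1/8$. If $v=0$, then $p=e_0$ and $\Gamma(y)=e_0$. This gives $t=1$, a contradiction. So $v\neq0$. Since $v$ lies in the support of $\Gamma(y)$, it lies in the support of $Pp$. There are no 2-cycles, so $P(v)=v$, and $v$ is a solution.

Suppose $t>1/8$. One possibility is that $\Gamma(y)\in\mathcal C$, in which case $t=1$. Otherwise $\Gamma(y)$ is supported on three consecutive vertices. Its outer weights are then $(1-\theta)(1-\theta')$ and $\theta\theta'$ for some $\theta,\theta'\in[0,1]$. Their product is at most $1/16$, so the smaller is at most $1/4$. The retraction removes twice the smaller weight, which leaves $t\ge1/2$.

In both cases $\Gamma(y)=Sp\in\mathcal C$. Hence $y=Sp$, and so $p=Sp$. Thus $S(v)$ lies in the support of $p$. There are no 2-cycles, so $S(v)=v$, and $v$ is a solution. ∎

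Consider an edge $v'\to v$ such that neither endpoint is a solution. By the claim, the continuous function $\|y-\mathrm{ret}(\Gamma(y))\|_\infty$ is positive on the square $[0,1]^{\{v',v\}}$. This function is determined by the equalities and adjacencies among $0,P(v'),v',v,S(v)$, and there are finitely many such patterns. By compactness, there is an absolute rational $\gamma\in(0,1)$ such that
$$\|y-\mathrm{ret}(\Gamma(y))\|_\infty>6\gamma\quad\text{on every such square.}\tag{10}$$

**Euclidean encoding.** Take the vectors $E_v$ from (1), with $q$ the least power of 4 above $64k/\gamma^6$. Let $m=q^2$. For $z\in\mathbb B^m$ and $v\in V$, define
$$u_v(z)=(\langle E_v,z\rangle-\gamma)^+,\qquad y(z)=\mathrm{ret}(u(z)),\qquad g(z)=\Gamma(y(z)),\qquad f(z)=\sum_vg_v(z)E_v.$$
Item 1 holds by construction. Each $y(z)$ has at most two nonzero entries, so $\|y(z)-y(z')\|_1\le8\|z-z'\|$. The $E_v$ are unit vectors and $\Gamma$ is $O(1)$-Lipschitz, so item 2 follows.

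For item 3, suppose $\|f(z)-z\|\le\gamma$. By (1), $|\langle E_v,z\rangle-g_v(z)|\le\gamma+k/q\le2\gamma$ for every $v$. So $\|u(z)-g(z)\|_\infty\le3\gamma$. Applying the retraction gives
$$\|y(z)-\mathrm{ret}(\Gamma(y(z)))\|_\infty\le6\gamma.$$
By (10), any edge that contains the support of $y(z)$ has a solution as an endpoint.

**Efficiency.** It remains to list the vertices $v$ with $\langle E_v,z\rangle\ge\gamma$. We use the Guruswami–Sudan algorithm [GS99]. Given $A\subseteq\mathbb F_q^2$, it lists in time $\mathrm{poly}(q)$ all polynomials of degree at most $k$ whose graphs contain more than $\sqrt{k|A|}$ points of $A$.

Let $A$ be the set of coordinates at which $z$ is at least $\gamma/(2\sqrt q)$. Then $|A|\le4q/\gamma^2$. Coordinates outside $A$ contribute at most $\gamma/2$ to $\langle E_v,z\rangle$. So if $\langle E_v,z\rangle\ge\gamma$, Cauchy–Schwarz shows that the graph of $v$ contains at least $\gamma^2q/4$ points of $A$. This exceeds $\sqrt{k|A|}$ by the choice of $q$. ∎
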